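# Limits of Incremental Truncated Wirtinger Flow: With Small Steps, Mean-Square Guarantees Need Θ(n²) Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental Truncated Wirtinger Flow recovers $x\in\mathbb R^n$ from $m$ quadratic measurements, using one randomly drawn measurement per iteration. With $O(n)$ Gaussian measurements, every sufficiently small step contracts the expected squared error near $x$. This has been taken to imply linear convergence in mean square. We show that the implication is false.

Consider the noiseless real Gaussian model, with spectral initialization, sampling with replacement and $Cn\le m\le n^2/\log^4n$. With high probability over the data, two failures occur. For every constant step $\mu\le n/m^2$, the mean squared error decays at asymptotic rate at most $\mu e^{-\Omega(\sqrt n)}$ instead of $\Theta(\mu)$. For every Robbins–Monro schedule, it does not tend to zero. Both failures disappear when $m\ge C'n^2$ and the steps are at most $1/(10n)$. They are caused by rare index sequences that lead the iterate into a stable trap orthogonal to the signal.

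## 1 Introduction

Fix $x\in\mathbb R^n$, normalized so that $\|x\|=1$. The task is to recover it, up to sign, from
$$y_i=(a_i^Tx)^2,\qquad 1\le i\le m,$$
where the $a_i\sim\mathcal N(0,I)$ are independent and known. Write $\operatorname{dist}(z,x)=\min_\pm\|z\pm x\|$ and $\alpha=m/n$.

Truncated Wirtinger Flow [1] solves this problem with $m=O(n)$, but each of its iterations reads all the data. Kolte and Özgür [2] introduced an incremental version, ITWF. For $m\ge c_0n$ and step size $\mu=c_2/n$, their main theorem states a bound of the form
$$\mathbb E_{\mathcal I}\big[\operatorname{dist}^2(z^{(t)},x)\big]\le(1-\rho\mu)^t\qquad\text{for all }t,\tag{1}$$
where the expectation is over the sampled indices only.

The proof establishes a one-step contraction near $x$ and iterates it. The one-step calculation holds for every smaller $\mu$, with the same $c_0$. If it could be iterated, it would give (1) for all small steps, and convergence for decreasing steps with divergent sum. The iteration presumes, however, that the iterates stay near $x$.

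In this paper we show that both conclusions are false, and we determine the sample size at which they become true. It is of order $n^2$. Table 1 summarizes the results.

| Step sizes | $Cn\le m\le n^2/\log^4 n$ | $m\ge C'n^2$, steps $\le 1/(10n)$ |
|---|---|---|
| Constant, $\mu\le\kappa_0/n$ | Iterates can leave the basin | Iterates never leave it |
| Constant, $\mu\le n/m^2$ | Mean-square rate $\le\mu e^{-\kappa\sqrt n}$ | Mean-square rate $\ge\mu/20$ |
| $\sum\mu_t=\infty$, $\sum\mu_t^2<\infty$ | Failure with positive probability | Almost-sure convergence |

*Table 1: ITWF from the spectral initialization. Here $C,C',\kappa,\kappa_0$ are universal constants.*

For $m=O(n)$, the second row includes steps of the usual order $1/n$. The third row includes the step rule $\Theta(1/(n\ell))$ in pass $\ell$, which [2] explores numerically. The failures have very small probability over the indices, so they are compatible with fast convergence of typical runs. For subquadratic $m$ and constant steps above $n/m^2$, the validity of (1) remains open.

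### 1.1 Related Work

The closest work is that of Tan and Vershynin [3]. Discussing a similar argument in [4], they observed that a local one-step bound cannot simply be iterated. They, and independently Jeong and Güntürk [5], used stopping times to prove convergence of randomized Kaczmarz on the event that it stays in its basin. These results bound the probability of escape from above. They do not determine whether escape occurs or whether the iterate returns.

Liu, Wang and Wu [6] showed that one wrong-signed measurement can destroy one-point convexity of the quartic loss at distance $\tilde O(n^{-1/2})$ from $x$. We use many such measurements together to increase the error at every scale. Waldspurger [7] proved that complex alternating projections have no spurious stagnation points once $m\gtrsim n^2$. Suitably smoothed amplitude losses have no spurious minima already at $m=O(n)$ [8]. Our traps exploit the discontinuity of the truncation.

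Several tools are borrowed. Turning a vector by many small projections, with little loss of norm, is a classical device; see [9]. Boosting a second-moment bound by concentration is due to Frieze [10]. Second moments have produced locally stable states with a margin in other models [11]. The exit-time estimate follows Hajek [12].

## 2 Main Idea

### 2.1 Incremental Truncated Wirtinger Flow

We use the thresholds of [2]. Let $\bar y=\frac1m\sum_i y_i$. Stage I returns $\sqrt{\bar y}$ times a unit principal eigenvector of
$$Y=\frac1m\sum_i y_i\mathbf 1\{y_i\le 9\bar y\}\,a_ia_i^T .$$

Put $\hat z=z/\|z\|$, $J=\{i:y_i\le25\bar y\}$ and $W=\{g:0.3\le|g|\le5\}$. Index $i$ is *active* at $z$ if $i\in J$ and $a_i^T\hat z\in W$. Stage II draws independent uniform indices $i_t$ and performs
$$z^{(t+1)}=z^{(t)}-2\mu_t\,\phi_{i_t}(z^{(t)})\,a_{i_t},\qquad 
\phi_i(z)=\Big(a_i^Tz-\frac{y_i}{a_i^Tz}\Big)\mathbf 1\{i\text{ active at }z\}.$$
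The step sizes are positive and deterministic.

### 2.2 Leaving the Basin

Assume that the start is closer to $x$ than to $-x$. Write $h=z-x$ and $v_i=a_i^Tx$. For an active index, $\phi_i(z)=\lambda_i\,a_i^Th$ with $\lambda_i=1+v_i/(a_i^Tz)$. The next error therefore satisfies
$$\|h'\|^2=\|h\|^2-4\mu\lambda_i\big(1-\mu\lambda_i\|a_i\|^2\big)(a_i^Th)^2.\tag{2}$$

A small step increases the error only if $\lambda_i<0$, and the starting point need not have any such index. We use error-decreasing steps to *turn* $h$ until many indices have $\lambda_i<0$. Those indices then add more error than the turning removed.

After escaping, the iterate must be prevented from returning. We do this by constructing a small ball, far from $\pm x$, in which the mean update points inward.

## 3 Main Results and Discussion

Below, $\alpha_0,\kappa_0,K,\delta,C,\kappa$ are positive universal constants, and $n$ is sufficiently large. Call a starting point *admissible* if
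$$K/\sqrt n\le\operatorname{dist}(z^{(0)},x)\le\delta .$$
It may depend on the data.

**Theorem 1 (constant steps).** *Let $\alpha_0n\le m\le\kappa_0n^2$. There is an event $\mathcal T$, determined by the data, with*
$$\mathbb P(\mathcal T)\ge\begin{cases}1-C\exp\big(-\kappa n^2/(m\log^2\alpha)\big),& m\le n^2/\log^4n,\\ n^{-C},&\text{otherwise,}\end{cases}$$
*on which the following holds. The output of Stage I is admissible. For every admissible start, every constant step $\mu\le n/m^2$ and every $t\ge C\mu^{-1}\log n$,*
$$\mathbb E_{\mathcal I}\big[\operatorname{dist}^2(z^{(t)},x)\big]\ \ge\ \mathbb P_{\mathcal I}\big(\operatorname{dist}(z^{(t)},x)\ge1\big)\ \ge\ \exp\Big(-\frac{C\log^2n}{\mu}-\mu t\,e^{-\kappa\sqrt n}\Big).$$

For any fixed $\rho>0$, this contradicts (1) after $O(\mu^{-2}\log^2n)$ iterations. In particular, the constants in Theorem 1 of [2] must satisfy $c_2\ge\max(c_0,\alpha_0)^{-2}$. Thus the guarantee needs a *lower* bound on the step size, which the one-step analysis does not reveal.

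**Theorem 2 (decreasing steps).** *On the event $\mathcal T$ of Theorem 1, for every admissible start and every schedule with $\sum\mu_t=\infty$ and $\sum\mu_t^2<\infty$,*
$$\mathbb P_{\mathcal I}\big(\operatorname{dist}(z^{(t)},x)\ge1\text{ for all large }t\big)>0 .$$
*Consequently, the mean squared error does not tend to zero.*

The next result supplies both the escape route and the matching upper bound.

**Theorem 3 (the invariant radius).** *Let $m\ge\alpha_0n$. With probability at least $1-Cme^{-\kappa n}$, both statements below hold.*

*(i) Suppose $\operatorname{dist}(z^{(0)},x)\le1/(20\sqrt n)$ and all $\mu_t\le1/(10n)$. Then no index sequence ever increases the error, and*
$$\mathbb E_{\mathcal I}\big[\operatorname{dist}^2(z^{(t)},x)\big]\le\operatorname{dist}^2(z^{(0)},x)\prod_{s<t}(1-\mu_s/20).$$
*Stage I provides such a start when $m\ge Cn^2$.*

*(ii) Suppose the start is admissible, all $\mu_t\le\bar\mu\le\kappa_0/n$, and $\sum\mu_t=\infty$. For every $z_*\perp x$ with $1/2\le\|z_*\|\le2$, some finite index sequence brings the iterate within $C\bar\mu n$ of $z_*$. The step sizes it uses sum to at most $C\log n$.*

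In (i), monotonicity of the error also gives almost-sure convergence when $\sum\mu_t=\infty$. At the confidence level $1-Cme^{-c_1n}$ used in [2], the sample complexity of (1), required for all sufficiently small steps, is therefore $\Theta(n^2)$. The same holds for almost-sure convergence under Robbins–Monro schedules bounded by $1/(10n)$.

### 3.1 Intuition

This subsection is heuristic.

Suppose $a_i^T\hat h$ is of order $\theta$. The update then moves $h$ by order $\mu\theta\|h\|$ in a transverse direction, but shortens it by only $O(\mu\theta^2\|h\|)$. Turning is therefore almost free.

At distance $\eta$ from $x$, turning can give about $n\eta^2$ measurements of constant size the wrong sign. Pushing these toward $-v_i$ increases the squared error by a constant fraction. The construction works once $n\eta^2$ exceeds a constant. Stage I has $\eta^2\asymp n/m$, which explains the threshold $n^2$.

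For the trap, the truncation boundaries divide the sphere in $x^\perp$ into roughly $\alpha^n$ cells of width $1/\alpha$. The averaged truncated gradient typically has norm $\alpha^{-1/2}$, and it is as small as $1/\alpha$ with probability roughly $\alpha^{-n/2}$. Many cells should therefore hold an approximate equilibrium. Stochastic updates fluctuate on the scale $\sqrt{\mu n}$, which fits inside a cell when $\mu\lesssim n/m^2$.

## 4 Remarks and Future Directions

The constants have not been optimized, and $\alpha_0$ is not explicit. We therefore make no claim about a particular numerical choice of step and oversampling ratio.

Theorem 1 restricts the pair $(c_0,c_2)$ in [2], but it does not exclude every pair. By Theorem 3(ii), a proof for any remaining pair with $c_2\le\kappa_0$ must account for trajectories that travel far from $\pm x$. It would be interesting to know whether steps well above $n/m^2$ always bring them back quickly. If so, $n/m^2$ would be close to the critical step size.

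## References

[1] Y. Chen and E. J. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. arXiv:1505.05114.

[2] R. Kolte and A. Özgür. Phase retrieval via incremental truncated Wirtinger flow. arXiv:1606.03196.

[3] Y. S. Tan and R. Vershynin. Phase retrieval via randomized Kaczmarz: theoretical guarantees. arXiv:1706.09993.

[4] H. Zhang, Y. Zhou, Y. Liang and Y. Chi. Reshaped Wirtinger flow and incremental algorithm for solving quadratic system of equations. arXiv:1605.07719.

[5] H. Jeong and C. S. Güntürk. Convergence of the randomized Kaczmarz method for phase retrieval. Preprint, 2017.

[6] K. Liu, Z. Wang and L. Wu. The local landscape of phase retrieval under limited samples. arXiv:2311.15221.

[7] I. Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. *IEEE Trans. Inf. Theory*, 2018.

[8] J.-F. Cai, M. Huang, D. Li and Y. Wang. The global landscape of phase retrieval I: perturbed amplitude models. arXiv:2112.07993.

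[9] E. Kopecká and V. Müller. A product of three projections. *Studia Math.*, 2014.

[10] A. Frieze. On the independence number of random graphs. *Discrete Math.*, 1990.

[11] D. Minzer, A. Sah and M. Sawhney. On perfectly friendly bisections of random graphs. *Ann. Probab.*, 2024.

[12] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

## 5 Appendix

We first fix notation. The constants $C,\kappa$ may change from line to line. They never depend on $\alpha_0$, which is chosen last. Set
$$\varepsilon=10^{-5},\qquad \delta=\varepsilon/10,\qquad K=\sqrt{48/\varepsilon},$$
$$\Lambda=\log\alpha,\qquad r=\Lambda^{1/8}/\alpha,\qquad\gamma=\Lambda^{3/4}/\alpha .$$

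Let $A$ have rows $a_i^T$, and let $B$ have rows $(a_i-v_ix)^T$. Then $B$ is a standard Gaussian matrix on $x^\perp$, independent of $v=(v_i)$. A subscript $S$ selects rows. Write
$$G(z)=\frac1m\sum_i\phi_i(z)a_i .$$

Call the data *regular* if the following five properties hold.

- **(R1)** $\max_i\|a_i\|^2\le2n$ and $|\bar y-1|\le C\alpha^{-1/2}$.
- **(R2)** For all vectors $e_1,e_2,e_3$ and intervals $I_1,I_2,I_3$, the fraction of indices satisfying $a_i^Te_j\in I_j$ for $j=1,2,3$ is within $C\alpha^{-1/2}$ of its Gaussian probability.
- **(R3)** Every set $S$ of $k$ indices satisfies $\|A_S\|\le C\big(\sqrt n+\sqrt{k\log(em/k)}\big)$.
- **(R4)** For $k\le\varepsilon^2n/100$, the set $S_k$ of the first $k$ indices with $|v_i|\in[1,1.1]$ exists, and $\|B_{S_k}B_{S_k}^T/n-I\|\le\varepsilon$.
- **(R5)** The error of Stage I lies between $\kappa\alpha^{-1/2}$ and $C\alpha^{-1/2}$.

Lemma 5 shows that the data are regular with probability at least $1-Cme^{-\kappa n}$.

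For regular data, $|\phi_i(z)|\le C$ whenever $1/4\le\|z\|\le3$. Also, a standard normal $g$ has $\mathbb P(g\in W)\in(0.76,0.77)$, $\mathbb P(|g|<1/5)<0.16$ and $\mathbb P(|g|>4)<0.001$. Hence (R2) implies that some index is inactive at each $z\ne0$, and that for every $w$,
$$\#\{i\text{ active at }z:\ |a_i^Tw|\ge\|w\|/5\}\ge m/2.\tag{3}$$

### 5.1 Proof of Theorem 1

We use Theorem 3(ii), which Section 5.3 proves for all regular data, and the following proposition.

**Proposition 1.** *Let $\alpha_0n\le m\le\kappa_0n^2$. With the probability stated in Theorem 1, the data are regular and there is $z_*\perp x$, with $0.8\le\|z_*\|\le1$, such that*
$$\langle G(z_*+w),w\rangle\ge\|w\|^2/200\qquad\text{whenever }r/2\le\|w\|\le r.\tag{4}$$

Let $\mathcal T$ be this event. By (R5), the output of Stage I is admissible when $\alpha_0$ is large and $\kappa_0$ is small. Every point within $r$ of $z_*$ has distance at least $1$ from $\pm x$.

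We have $\mu n\le\alpha^{-2}=r^2\Lambda^{-1/4}$. Theorem 3(ii) therefore gives a sequence of at most $C\mu^{-1}\log n$ indices that ends within $r/2$ of $z_*$. This sequence is drawn with probability at least $\exp(-C\mu^{-1}\log^2n)$.

It remains to bound the probability of staying. Put $w=z-z_*$. One step changes $\|w\|^2$ by
$$\Delta=-4\mu\phi_i\,a_i^Tw+4\mu^2\phi_i^2\|a_i\|^2 .$$
In the annulus $r/2\le\|w\|\le r$, (4), (R1) and $\|A\|^2\le Cm$ give
$$\mathbb E\Delta\le-\kappa\mu r^2,\qquad\mathbb E\Delta^2\le C\mu^2r^2,\qquad|\Delta|\le C\mu\sqrt n\,r.$$
Take $\beta=\kappa/(\mu\max\{1,\sqrt n\,r\})$ with $\kappa$ small. Then $\beta|\Delta|\le1$, and
$$\mathbb Ee^{\beta\Delta}\le1+\beta\,\mathbb E\Delta+\beta^2\,\mathbb E\Delta^2\le1.$$
So $e^{\beta\|w\|^2}$ is a supermartingale while the iterate is in the annulus.

Each step has length at most $C\mu\sqrt n\le r/10$. An excursion from the inner ball therefore begins at radius at most $0.6r$. The probability that it passes radius $r$ before returning is at most $p=e^{-0.64\beta r^2}$.

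Let $L=n/(m^2\mu)\ge1$. Then $\beta r^2\ge\kappa\sqrt n\,L$ and $\mu\ge n^{-3}/L$. After decreasing $\kappa$, this gives $2p\le\mu e^{-\kappa\sqrt n}$.

At most $t$ excursions begin in $t$ steps. By the strong Markov property, the iterate stays within $r$ of $z_*$ for $t$ steps with probability at least
$$(1-p)^t\ge\exp(-\mu te^{-\kappa\sqrt n}).$$
Multiplying by the probability of entering proves the theorem. ∎

**Proof of Proposition 1.** Condition on a vector $v$ with these properties:

- both $\bar y$ and the average $\bar y_J$ over $J$ lie in $[0.9,1.1]$;
- at least $m/5$ indices have $|v_i|\in[1,2]$;
- the conditional probability that the data are not regular is at most $e^{-\kappa n}$.

By scalar concentration, Lemma 5 and Markov's inequality, this excludes probability at most $Ce^{-\kappa n}$.

Let $\Gamma$ be the set of reals at distance less than $\gamma$ from $\{\pm0.3,\pm5\}$. For standard normal $g$, define
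$$R^2=\bar y_J\,\frac{\mathbb P(g\in W\setminus\Gamma)}{\mathbb E[g^2\mathbf 1\{g\in W\setminus\Gamma\}]},\qquad\zeta=\frac{n}{\sqrt m\,\Lambda^2}.$$
As $\gamma\to0$, the fraction tends to a number in $(0.76,0.78)$. Thus $R\in[0.8,1]$.

Let $\mathcal B$ be the set of matrices $B$ for which the data are regular and some unit $\omega\perp x$ satisfies
$$a_i^T\omega\notin\Gamma\ \text{ for all }i,\qquad\|G(R\omega)\|\le3/\alpha.\tag{5}$$
Since $\zeta^2/n$ is small, Lemma 1 below gives $\mathbb P(\mathcal B)\ge n^{-C}e^{-\zeta^2}$. If $m>n^2/\log^4n$, then $\zeta^2\le16$, so $\mathbb P(\mathcal B)\ge n^{-C}$.

Suppose instead that $m\le n^2/\log^4n$. Put $k_0=\lceil n/\Lambda\rceil$, and let $H$ be the least number of rows of $B$ that must be changed to reach $\mathcal B$. The bounded-differences inequality bounds each tail of $H-\mathbb EH$ at level $s$ by $e^{-2s^2/m}$. Applying the lower tail to $\{H=0\}$ gives
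$$\mathbb EH\le\sqrt{m(\zeta^2+C\log n)/2}\le k_0/2.$$
The upper tail then gives $\mathbb P(H>k_0)\le\exp(-n^2/(2m\Lambda^2))$.

In both ranges of $m$, it now suffices to prove (4) for regular data that differ in at most $k_0$ rows from a member of $\mathcal B$. Let $\omega$ satisfy (5) for that member, and put $z_*=R\omega$. The two data sets share $v$, and hence $J$.

By (R3), any $2k_0$ rows of either data set have operator norm at most $C\sqrt n$. Their contribution to $G$ near $z_*$ has norm at most $C\sqrt{nk_0}/m\le C/\alpha$.

Let $z=z_*+w$ with $\|w\|\le r$, so that $\|\hat z-\omega\|\le3r$. Fewer than $k_0$ rows have $|a_i^T(\hat z-\omega)|\ge\gamma$. Otherwise $k_0\gamma^2\le Cnr^2$, which would imply $\Lambda^{1/2}\le C\Lambda^{1/4}$.

Discard these rows and the changed rows. Each remaining index has the same activity at $z$ and $z_*$. If it is active, then $a_i^Tz$ and $a_i^Tz_*$ have the same sign, and
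$$\big(\phi_i(z)-\phi_i(z_*)\big)a_i^Tw=\Big(1+\frac{y_i}{(a_i^Tz)(a_i^Tz_*)}\Big)(a_i^Tw)^2\ge(a_i^Tw)^2.$$
At least $m/4$ of the indices in (3) remain. Therefore
$$\langle G(z),w\rangle\ge\|w\|^2/100-C\|w\|/\alpha .$$
Since $r\alpha=\Lambda^{1/8}$ is large, (4) follows. ∎

**Lemma 1.** *Conditionally on a vector $v$ as above, (5) holds for some unit $\omega\perp x$ with probability at least $n^{-C}e^{-\zeta^2}$.*

**Proof.** Define the odd, uniformly bounded functions
$$f_i(g)=\Big(Rg-\frac{y_i}{Rg}\Big)\mathbf 1\{i\in J,\ g\in W\setminus\Gamma\}.$$
The choice of $R$ gives $\sum_i\mathbb E[gf_i(g)]=0$. For a unit $\omega\perp x$, put $g_i=a_i^T\omega$ and $f=(f_i(g_i))_i$. Let $E_\omega$ be the event that

1. $g_i\notin\Gamma$ for all $i$;
2. $f\neq0$, $|\sum_i f_i(g_i)g_i|\le n$ and $|\sum_i f_i(g_i)v_i|\le n$;
3. $\|(I-\omega\omega^T)B^Tf\|\le\zeta\|f\|$.

On $E_\omega$ we have $m\|G(R\omega)\|\le2n+C\zeta\sqrt m\le3n$, so (5) holds.

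*First moment.* Let $p_\Gamma=\mathbb P(g\in\Gamma)\le C\gamma$. Given condition 1, both sums in condition 2 are centered and have variance at most $Cm\le C\kappa_0n^2$. Hence condition 2 has conditional probability at least $1/2$.

Given $(g_i)$, the vector in condition 3, divided by $\|f\|$, is standard Gaussian in dimension $n-2$. Let $V_j$ be $(2\pi)^{-j/2}$ times the volume of a $j$-dimensional ball of radius $\zeta$. Then
$$p_1:=\mathbb P(E_\omega)\ge\tfrac12(1-p_\Gamma)^me^{-\zeta^2/2}V_{n-2}\ge\alpha^{-0.57n}.\tag{6}$$
The last inequality uses $V_{n-2}\ge(\kappa\zeta/\sqrt n)^{n-2}$ and $m\gamma=n\Lambda^{3/4}$. Since $V_{n-3}\le C\sqrt n\,\zeta^{-1}V_{n-2}$, we also have
$$M:=(1-p_\Gamma)^{2m}V_{n-3}^2\le n^Ce^{\zeta^2}p_1^2.\tag{7}$$

*Pairs.* For independent uniform $\omega,\omega'$, put $q=\omega^T\omega'$ and $d=\sqrt{1-q^2}$. The density of $q$ is at most $\sqrt n\,d^{\,n-4}$.

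Fix the pair. Let $p_2(q)=\mathbb P(g_i,g_i'\notin\Gamma)$. Write $\mathbb E_q$ for expectation conditional on condition 1 at both points. The rows remain independent under this conditioning.

Let $\varrho$ be the cosine of the angle between $f$ and $f'$. Given $(g_i,g_i')_i$, the projections of $B^Tf/\|f\|$ and $B^Tf'/\|f'\|$ onto $\{x,\omega,\omega'\}^\perp$ are standard Gaussian vectors with correlation $\varrho$. Bounding their joint density by its maximum gives
$$\mathbb P(E_\omega\cap E_{\omega'})\le p_2(q)^m\,\mathbb E_q\min\big\{1,\ V_{n-3}^2(1-\varrho^2)^{-(n-3)/2}\big\}.\tag{8}$$
The integrand is taken to be zero if $f$ or $f'$ vanishes.

The set $\Gamma$ is symmetric and bounded. On $\Gamma\times\Gamma$, the average of the bivariate normal densities with correlations $\pm q$ exceeds the product density by at most $Cq^2/d$. Hence, for $d\ge\alpha^{-0.6}$,
$$p_2(q)^m\le(1-p_\Gamma)^{2m}e^{\tau nq^2},\qquad\tau=C\Lambda^{3/2}\alpha^{-0.4}.\tag{9}$$

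We average the pair probability over three ranges of $d$. The small constant $d_1$ is chosen in the second range.

*Range $d<\alpha^{-0.6}$.* Bound the pair probability by $p_1$. By (6), the contribution is at most $2\sqrt n\,\alpha^{-0.6(n-4)}p_1\le p_1^2$.

*Range $\alpha^{-0.6}\le d\le d_1$.* Here $\gamma\le d$. Consider an index with $|v_i|\in[1,2]$. Write $g_i'=qg_i+d\,\tilde g_i$, with $\tilde g_i$ an independent standard normal. This shows that the event
$$|g_i|\in[0.3+d,\ 0.3+2d],\qquad|g_i'|\le0.3-d$$
has probability at least $\kappa d$. The conditioning can only increase this probability. On the event, $|f_i(g_i)|\ge1$ and $f_i(g_i')=0$.

By the Chernoff bound, at least $\kappa dm$ such events occur, except with probability $e^{-\kappa dm}\le p_1^2$. When they occur,
$$1-\varrho^2=\min_s\frac{\|f-sf'\|^2}{\|f\|^2}\ge\kappa_1d$$
for a universal $\kappa_1>0$. Choose $d_1\le\kappa_1/4$. By (8) and (9), this range contributes at most
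$$p_1^2+2\sqrt n\,M\sup_d\Big[d^{-1}(d/\kappa_1)^{(n-3)/2}e^{\tau n}\Big]\le p_1^2+M.$$

*Range $d>d_1$.* Before conditioning, the Hermite expansion gives
$$\sum_i\mathbb E[f_i(g_i)f_i(g_i')]=\sum_{j\text{ odd}}b_jq^j,\qquad b_j\ge0,\qquad\sum_jb_j\asymp m.$$
Moreover,
$$\sum_{j\ge3}b_j=\sum_i\min_s\mathbb E(f_i(g)-sg)^2\ge\kappa m.$$
Indeed, when $|v_i|\in[1,2]$, the function $f_i$ vanishes on $[-0.3,0.3]$ and has modulus at least $1$ on $[0.35,0.4]$.

Consequently $|\sum_jb_jq^j|\le|q|(1-\kappa d^2)\sum_jb_j$. The conditioning changes the ratio of the cross moment to the second moment by a factor $1+O(\gamma)$. So, for a universal $\kappa_2>0$,
$$|\mathbb E_q\langle f,f'\rangle|\le(1-\kappa_2)|q|\,\mathbb E_q\|f\|^2.$$

Let $\xi$ be the largest deviation of $\langle f,f'\rangle/m$, $\|f\|^2/m$ and $\|f'\|^2/m$ from their conditional means. Hoeffding's inequality gives $\mathbb P_q(\xi>s)\le6e^{-\kappa ms^2}$. The probability that $\xi$ exceeds a small fixed constant is thus at most $p_1^2$.

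Otherwise, $|\varrho|\le(1-\kappa_2)|q|+C\xi$. The function $\psi(s)=-\log(1-s^2)$ is convex and satisfies $\psi(s)\ge s^2$. Therefore
$$\psi(\varrho)\le(1-\kappa_2)\psi(q)+\kappa_2\psi(C\xi/\kappa_2)\le\psi(q)-\kappa_2q^2+C\xi^2 .$$
For large $\alpha_0$, we have $\mathbb E_qe^{Cn\xi^2}\le C$ and $\tau\le\kappa_2/4$. The right side of (8) is then at most $p_1^2+CMd^{-(n-3)}$. This range contributes at most $p_1^2+C\sqrt n\,M$.

*Conclusion.* Let $Z$ be the uniform measure of the set of $\omega$ for which $E_\omega$ holds. Then $\mathbb EZ=p_1$. The three bounds and (7) give $\mathbb EZ^2\le n^Ce^{\zeta^2}p_1^2$. The lemma follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

### 5.2 Proof of Theorem 2

Let $U(z)=(\|z-z_*\|-r/2)_+^2$. Its gradient is $2$-Lipschitz. By (4), whenever $\|z^{(t)}-z_*\|\le r$,
$$\mathbb E_{i_t}U(z^{(t+1)})\le U(z^{(t)})+Cn\mu_t^2.$$
Choose $t_0$ so that $\mu_t\le n/m^2$ for all $t\ge t_0$ and $Cn\sum_{t\ge t_0}\mu_t^2\le r^2/8$.

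Repeat an inactive index until time $t_0$, which leaves the iterate unchanged. Then follow Theorem 3(ii) to within $r/2$ of $z_*$. This finite sequence has positive probability, and it ends at a point where $U=0$.

Leaving the ball of radius $r$ requires $U>r^2/4$. By optional stopping, the conditional probability of ever doing so is at most $1/2$. ∎

### 5.3 Proof of Theorem 3

Assume that the data are regular.

For (i), we have $|a_i^Th|\le\sqrt2/20$. Active indices have $|a_i^Tz|\ge0.285$, so
$$\lambda_i=2-\frac{a_i^Th}{a_i^Tz}\in[1.75,2.25].$$
By (2), every active index decreases $\|h\|^2$ by at least $3\mu_t(a_i^Th)^2$. The ball is therefore invariant. Averaging with (3) gives the factor $1-\mu_t/20$, which can now be iterated. The claim about Stage I follows from (R5).

For (ii), define the *length* of an index sequence to be the sum of its step sizes. Call $h$ *transverse* if $|\hat h^Tx|\le\sqrt3/2$. Equivalently, $\hat h^Te\ge1/2$ for some unit $e\perp x$.

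Lemma 2(a) makes the error transverse, with norm at least $K/(4\sqrt n)$. Then $O(\log n)$ applications of Lemma 3 increase its norm to some $\eta\in(\delta,2\delta]$. Lemma 2(b) brings the iterate within $\varepsilon\eta$ of $x+\eta\hat z_*$. Lemma 4 completes the route. Each piece has length $O(1)$. ∎

**Lemma 2 (turning).** *Let $0<\eta=\|h\|\le2\delta$.*

*(a) A sequence of length $O(1)$ leads to a transverse error with norm in $[\eta/4,\eta]$.*

*(b) If $h$ is transverse, then for every unit $e\perp x$, a sequence of length $O(1)$ leads to an error within $\varepsilon\eta$ of $\eta e$.*

**Proof.** We use only indices with $|v_i|\in[1,2]$ and $-3\le a_i^T\hat h<0$. They are active and have $\lambda_i\in[1.5,2.5]$. By (2), the update satisfies
$$h'=h+sa_i,\qquad s\ge3\mu_t|a_i^Th|,\qquad\|h\|-s|a_i^T\hat h|\le\|h'\|\le\|h\|.\tag{10}$$
By (R2), we can find an index in each event below, because its Gaussian probability is bounded below by a universal constant.

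(a) Choose a unit $e\perp x$ with $h^Te\ge0$. While $\hat h^Te<1/2$, write $\hat h=ce+\sqrt{1-c^2}\,e'$, where $e'\perp e$ is a unit vector and $0\le c<1/2$. Choose an index with
$$a_i^Te\in[1,1.2],\qquad a_i^Te'\in[-3,-1],\qquad|v_i|\in[1,2].$$
The first variable is independent of the other two. The probability of the last two conditions is positive and continuous in their correlation on $[-1,1]$. This gives the required lower bound.

For this index, $a_i^T\hat h\in[-3,-1/4]$. By (10), $h^Te$ increases by at least $s$, and $\|h\|+3h^Te$ does not decrease. Hence $\|h\|\ge\eta/4$ throughout, and $s\ge\kappa\mu_t\eta$. Since $h^Te\le\eta$, the procedure ends within length $O(1)$.

(b) Put $\theta=\varepsilon/20$, and first assume $\hat h^Te\ge1/2$. Write $e=\hat h\cos\chi+e'\sin\chi$, where $e'\perp\hat h$ is a unit vector. While $\sin\chi\ge\theta$, choose an index with
$$a_i^T\hat h\in[-\theta^2,-\theta^2/2],\qquad a_i^Te'\ge1,\qquad|v_i|\in[1,2].$$

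To bound the probability of this event, let $x'$ be the projection of $\pm x$ onto $\hat h^\perp$, with the sign chosen so that $x'^Te'\ge0$. Then $1/2\le\|x'\|\le1$. The event $\{a^Tx'\in[1.2,1.8],\ a^Te'\ge1\}$ has probability at least $\kappa$ and is independent of $a^T\hat h$. So the displayed event has probability at least $\kappa\theta^2$.

For the chosen index, $a_i^Te\ge\theta/2$. By (10), neither $\hat h^Te$ nor $\|h\|+2\theta h^Te$ decreases. Thus $\|h\|\ge(1-2\theta)\eta$, and each step increases $h^Te$ by at least $\kappa\theta^3\mu_t\eta$. The procedure ends within length $O(1)$, with $\|\hat h-e\|\le2\theta$.

For a general $e$, first turn toward the normalized projection of $h$ onto $x^\perp$. Then make four turns with targets in $x^\perp$, each through an angle at most $\pi/4$. The final error is within $12\theta\eta\le\varepsilon\eta$ of $\eta e$. ∎

**Lemma 3 (growth).** *Suppose $h$ is transverse and $\eta=\|h\|\in[K/(4\sqrt n),\delta]$. A sequence of length $O(1)$ leads to a transverse error $h'$ with*
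$$(1+10^{-4})\eta^2\le\|h'\|^2\le4\eta^2.$$

**Proof.** Let $k$ be the least integer with $2.25\|v_{S_k}\|^2\ge n\eta^2$, and put $S=S_k$. Then
$$k\le n\eta^2\le\varepsilon^2n/100,\qquad \sqrt n\,\eta\le1.65\sqrt k.$$
Replacing $a_i$ by $-a_i$ does not change the update, so assume $v_i>0$ on $S$. Define
$$h^\circ=-\frac{1.5}{n}B_S^Tv_S\in x^\perp .$$
By (R4) and $n\eta^2\ge3/\varepsilon$,
$$\big|\|h^\circ\|-\eta\big|\le\varepsilon\eta,\qquad\|A_Sh^\circ+1.5v_S\|\le2\varepsilon\sqrt k,\qquad\|A_S\|\le2\sqrt n.$$
Use Lemma 2(b) to reach an error within $2\varepsilon\eta$ of $h^\circ$, with norm at least $(1-\varepsilon)\eta$.

As long as $\|h-h^\circ\|\le\eta/100$, we have $\|A_Sh+1.5v_S\|\le0.04\sqrt k$. Hence at least $k/2$ indices of $S$ satisfy $|a_i^Th+1.5v_i|\le0.1$. Call them *eligible*.

An eligible index has $a_i^Tz\in[-0.65,-0.4]$. It is active, and its update is $h\mapsto h-sa_i$ with $s\in[\mu_t,6\mu_t]$. Since $a_i^Th\le-1.4$, this update increases $\|h\|^2$ by at least $2.8s$.

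Let $s_i$ be the total coefficient applied so far to index $i$, and let $T=\sum_i s_i$. Always choose an eligible index with the smallest $s_i$. This ensures $\max_i s_i\le2T/k+6\bar\mu$. Stop as soon as $T\ge10^{-4}\eta^2$.

Up to and including that step, the displacement is at most
$$2\sqrt{nk}\,\Big(\frac{2T}k+6\bar\mu\Big)\le\frac{\eta}{1000}+52\bar\mu n\eta\le\frac\eta{200}.$$
Thus $h$ stays within $\eta/100$ of $h^\circ$, and eligible indices remain available. The final error is transverse, has norm at most $2\eta$, and satisfies
$$\|h'\|^2\ge\big((1-\varepsilon)^2+2.8\cdot10^{-4}\big)\eta^2\ge(1+10^{-4})\eta^2.$$
This phase has length at most $T\le1$. ∎

**Lemma 4 (crossing).** *Let $\eta\in[\delta,2\delta]$, and let $z_*$ be as in Theorem 3(ii). From any point within $\delta/4$ of $x+\eta\hat z_*$, a sequence of length $O(1)$ leads to within $C\bar\mu n$ of $z_*$.*

**Proof.** Consider points $z$ within $\delta/2$ of the segment joining $x+\eta\hat z_*$ to $z_*$. They have norm in $[1/4,3]$ and distance at least $\delta/2$ from the line $\mathbb Rx$. We claim that for every such $z$ and every unit $e$, some index satisfies
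$$-\phi_i(z)\,a_i^Te\ge\kappa.\tag{11}$$

Consider vectors $a$ with $a^T\hat z=1/2$ and $a^Tx\in\{0,\pm3\}$. They pass both truncation tests. For them, $-\phi$ is negative when $a^Tx=0$ and positive when $a^Tx=\pm3$.

If $e\notin\operatorname{span}(x,z)$, we can give $a^Te$ either sign. Otherwise $a^Te=c+c'a^Tx$ for some $(c,c')\ne(0,0)$. If $c<0$, take $a^Tx=0$. If $c\ge0$, choose $a^Tx=\pm3$ so that $a^Te>0$. In every case we obtain $-\phi\,a^Te>0$.

This quantity stays bounded away from zero on a small open box around $(a^Tx,a^T\hat z,a^Te)$, and the box has positive Gaussian probability. The same box works, with probability bounded below, for nearby values of $\|z\|$ and of the Gram matrix of $(x,\hat z,e)$. These parameters lie in a compact set that does not depend on $n$. A finite subcover and (R2) prove (11).

Now let $z_1$ be a target on the segment, with $D=\|z_1-z\|\le\delta/2$. Apply (11) with $e=(z_1-z)/D$. The new distance satisfies
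$$D'^2\le D^2-4\kappa\mu_tD+C\mu_t^2n.$$
Hence $D'\le D-\kappa\mu_t$ as long as $D\ge C\bar\mu n$. For small $\kappa_0$, this cutoff is below $\delta/4$. Following targets spaced at most $\delta/4$ apart proves the lemma. ∎

### 5.4 Regularity of the Data

**Lemma 5.** *If $m\ge\alpha_0n$, the data are regular with probability at least $1-Cme^{-\kappa n}$.*

**Proof.** (R1) follows from chi-square tail bounds.

The sets in (R2) are intersections of six half-spaces, so they have VC dimension $O(n)$. The expected uniform deviation is at most $C\sqrt{n/m}$ [13, Theorem 8.3.23]. Bounded differences gives the same bound, with a larger $C$, with probability $1-e^{-n}$.

For a standard Gaussian $k\times N$ matrix, the operator norm is at most $\sqrt N+\sqrt k+s$. When $k\le N$, the least singular value is at least $\sqrt N-\sqrt k-s$. These bounds fail with probability at most $2e^{-s^2/2}$ [14, Corollary 5.35]. A union bound over subsets gives (R3).

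For (R4), (R2) supplies enough indices. Condition on $v$, and apply the same bounds to the largest $S_k$ with $s=\varepsilon\sqrt n/10$. The smaller sets follow by taking submatrices.

For (R5), use (R1) to sandwich $Y$, in the semidefinite order, between its versions with deterministic thresholds $9(1\pm C\alpha^{-1/2})$. Each version is an empirical second-moment matrix of sub-Gaussian vectors. It is therefore within $C\alpha^{-1/2}$ of its mean with probability $1-2e^{-n}$ [14, Remark 5.40]. Consequently,
$$\|Y-\sigma_1I-(\sigma_2-\sigma_1)xx^T\|\le C\alpha^{-1/2},\qquad\sigma_j=\mathbb E[g^{2j}\mathbf 1\{|g|\le3\}].$$
Since $\sigma_2>\sigma_1$, the Davis–Kahan theorem and (R1) give the upper bound.

For the lower bound, let $P$ be the projection onto $x^\perp$. Given $v$, the vector $PYx$ is a centered isotropic Gaussian on $x^\perp$, with coordinate variance $m^{-2}\sum_iv_i^6\mathbf 1\{y_i\le9\bar y\}$. Hence $\|PYx\|\ge\kappa\alpha^{-1/2}$ with probability $1-Ce^{-\kappa n}$.

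If $u$ is a unit principal eigenvector of $Y$ with $u^Tx\ge0$, then
$$\|PYx\|\le\|PY(x-u)\|+\|Y\|\,\|Pu\|\le C\|x-u\|.$$
Every multiple of $u$ is at distance at least $\|x-u\|/\sqrt2$ from $\pm x$. This proves (R5). ∎
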